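# The Optimal Order of Accuracy of Sampled-Data Disturbance Reconstruction in Minimum-Phase Linear Multivariable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extended state observer (ESO) runs on samples, while the disturbance that it reconstructs acts in continuous time. This paper determines, up to constant factors, the smallest worst-case error that any causal estimator can achieve in this situation. The plant is linear, minimal, left invertible and minimum phase, and may have redundant sensors. The disturbance has a bounded $q$-th derivative, and the sampling period $h$ and the noise bound $\delta$ are small. The optimal error is an explicit function of $h$, $\delta$, and the relative degrees and essential orders of the outputs. A model-based ESO attains it up to a factor depending only on the observer order. For $q=1$ and $\delta=0$ the error has order $h^\gamma$, where $\gamma=1$ if and only if a static combination of the outputs has a vector relative degree. Every rational $\gamma\in(0,1)$ occurs, even for plants without invariant zeros. If there is no vector relative degree, the best causal linear time-invariant anti-aliasing filter common to all sensors gives the order $h\log(1/h)$. For plants with nonzero invariant zeros in the closed right half-plane, the formula instead gives the thickness of the error set around the unstable part of the weakly unobservable subspace.

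## 1. Introduction

The theory of unknown input observers (UIOs) describes when a disturbance is determined by the outputs of a linear plant. Its conditions concern invertibility and invariant zeros, and they apply to continuous-time plants with continuous measurements or to discrete-time plants [1–3].

In practice, disturbances are often reconstructed by augmented system observers, such as the ESO and its higher-order variants [4,5]. Chen, Gao and Lin [6] asked when these observers can reconstruct a disturbance, and how well. For square discrete-time plants with a vector relative degree and no invariant zeros, their model-based ESO (MB-ESO) recovers the disturbance from noise-free data with a delay of a few steps. The same structural condition guides sensor selection in [7]. They also raised three further issues: the effect of discretization, the value of additional sensors, and the geometry of the error when invariant zeros are present.

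Discrete-time results do not settle these issues for a physical plant, whose disturbance varies between samples. For a single chain of integrators the problem is numerical differentiation. There the optimal orders in noise and sampling period are known [8,9], and the exact optimum under continuous measurement has recently been characterized [10]. Differentiators also yield observers for more general plants [11,12]. However, we know of no matching upper and lower bounds for general sampled multivariable plants.

The multivariable case has a difficulty of its own. Inverting the plant may require cancelling a derivative of one sensor signal against another signal, and sampling destroys such relations. For stationary processes this loss of dynamic relations was studied in [13]. Here its cost in reconstruction accuracy is determined. Table 1 compares the settings.

**Table 1.** Results on disturbance reconstruction.

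| Approach | Setting | Structure | Type of result |
|---|---|---|---|
| UIOs [1–3] | Purely continuous or purely discrete | Invertibility and zero conditions | Existence |
| Differentiators [8–10] | Continuous or sampled, with noise | One integrator chain | Optimal accuracy |
| Sliding-mode observers [11,12] | Continuous-time plant | Strong observability or detectability | Constructions |
| MB-ESO [6,7] | Discrete-time plant | Square, vector relative degree, no zeros | Exact delayed reconstruction |
| This paper | Continuous-time plant, noisy samples | Minimal, left invertible, minimum phase | Optimal order over all causal estimators |

The contributions are listed below. They concern minimal, left-invertible plants with no zero at the origin, disturbances with a bounded $q$-th derivative, uniform sampling, and small $h$ and $\delta$.

**1) Optimal Accuracy.** For minimum-phase plants, the minimax error has order

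$$
\Big[\min_{I}\ \max_{j\in I}\ \big(\delta+h^{r_j+q}\big)^{1/(d_j(I)+q)}\Big]^q .
$$

Here, in suitable output coordinates, $I$ ranges over the invertible square selections of outputs, $r_j$ is a relative degree, and $d_j(I)$ is an essential order. The order for each disturbance component is also determined (Theorem 2).

**2) Near-Optimality of the MB-ESO.** One constant observer gain is minimax for all state and disturbance components at once, up to a factor that depends only on the observer order (Theorem 1).

**3) Role of the Vector Relative Degree.** For minimum-phase plants without noise, the accuracy $h^q$ is possible exactly when a static combination of the outputs has a vector relative degree (Corollary 1). Otherwise, the best common anti-aliasing filter of any order gives $(h\log(1/h))^q$ (Theorem 3).

**4) Geometry of the Error.** With unstable zeros, the error lies in a tube around the unstable part of the weakly unobservable subspace. The formula above is the order of its thickness (Theorem 4).

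Section 2 formulates the problem. Section 3 constructs the observer, and Section 4 determines its accuracy and the limits of all other estimators. Section 5 gives examples, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm. $\|\cdot\|$ is the essential supremum on $(-\infty,0]$, and $\|\cdot\|_1$ is the $L^1$ norm. We write $\partial=d/dt$, $*$ for convolution, $\mathrm i$ for the imaginary unit, and $\mathbb B$ for the closed unit ball. The degree of a rational function is its numerator degree minus its denominator degree. The degree of a rational vector is the largest degree of an entry. The relations $\lesssim$ and $\asymp$ hide positive constants that depend only on the plant and $q$. "Small $h$ and $\delta$" means $0<h\le h_0$ and $0\le\delta\le\delta_0$, for such constants $h_0,\delta_0\le1$.

## 2. Problem Formulation and Preliminaries

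Consider the plant

$$
\dot x=A_0x+B_0u+E_0f,\qquad y=C_0x, \tag{1}
$$

with $x\in\mathbb R^n$, $f\in\mathbb R^m$ and $y\in\mathbb R^p$. The input $u$ is known and is held constant between samples. For a fixed integer $q\ge1$, the measurements and the disturbance satisfy

$$
y_k=y(kh)+\eta_k,\qquad |\eta_k|\le\delta,\qquad |f^{(q)}(t)|\le1\ \text{ a.e.}, \tag{2}
$$

with $f^{(q-1)}$ locally absolutely continuous. Any other bound on $f^{(q)}$ reduces to this one by scaling. Put

$$
G(s)=C_0(sI-A_0)^{-1}E_0,\qquad R(s)=\begin{bmatrix}sI-A_0&-E_0\\ C_0&0\end{bmatrix}.
$$

The invariant zeros are the points where $\operatorname{rank}R(s)<n+m$. The plant is *minimum phase* if it has none with $\operatorname{Re}s\ge0$.

**Assumption 1.** The triple $(A_0,E_0,C_0)$ is minimal, $C_0$ has full row rank, $G$ has normal rank $m$, and $0$ is not an invariant zero.

The augmented state $\xi=(x,f,\dots,f^{(q-1)})$ has dimension $N=n+qm$ and satisfies

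$$
\dot\xi=A\xi+Bu+Ew,\qquad y=C\xi,\qquad w=f^{(q)}. \tag{3}
$$

By Assumption 1 and the eigenvector tests, $(A,E,C)$ is minimal. Its transfer matrix is $H=G/s^q$. Let $\chi(s)=\det(sI-A)$.

The known input can be subtracted by linearity. A *trajectory* will therefore mean a solution of (3) on $(-\infty,0]$ with $u=0$. It is *admissible* if $\|w\|\le1$. Define

$$
\mathcal K(h,\delta)=\{\xi(0):\ \xi\text{ is admissible and }|y(kh)|\le\delta\text{ for all }k\le-1\},
$$

$$
e_i(h,\delta)=\sup_{\xi\in\mathcal K(h,\delta)}|f_i|,\qquad e(h,\delta)=\max_i e_i(h,\delta).
$$

For every row vector $\ell$, the number $\sup_{\mathcal K}|\ell\xi|$ is the least worst-case error in estimating $\ell\xi(0)$ by an arbitrary function of the past samples. This is the usual argument of optimal recovery [14]. The trajectories $\pm\xi$ counted in $\mathcal K$ are both compatible with zero data, which gives the lower bound. Half the difference of two states compatible with the same data lies in $\mathcal K$, so the midpoint of the compatible values of $\ell\xi(0)$ attains the bound. Thus $e_i$ is the minimax error for $f_i$.

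We next choose output coordinates. For a nonzero row $c$, Assumption 1 gives $-n\le\deg(cG)\le-1$. The subspaces $\{c:\deg(cG)\le-r\}$ are nested, so there is a basis that contains a basis of each. We use such an *adapted* basis for the outputs. Row $j$ of $G$ is then

$$
G_j(s)=s^{-r_j}\big(v_j+O(1/s)\big),\qquad 1\le r_j\le n, \tag{4}
$$

and

$$
\text{the rows }v_j\text{ that share a value of }r_j\text{ are linearly independent.} \tag{5}
$$

The basis can be taken orthonormal, which preserves (2). Any other adapted basis changes only constants, since $\mathcal K(h,c\delta)\subset c\,\mathcal K(h,\delta)$ for $c\ge1$. The $p\times m$ matrix $V$ with rows $v_j$ is the disturbance gain matrix.

We say that the plant *has a vector relative degree* if there are a constant $m\times p$ matrix $P$ and integers $k_i$ such that $\operatorname{diag}(s^{k_i})PG(s)$ has a nonsingular limit at infinity. Static combinations of the outputs are thus allowed.

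Let $\mathcal I$ be the family of sets $I$ of $m$ outputs for which the square submatrix $G_I$ is invertible. For $j\in I$, let $d_j(I)$ be the degree of the column of $G_I^{-1}$ that multiplies $y_j$. These integers are the *essential orders* of $G_I$. The square case of the following lemma is classical [15].

**Lemma 1.** *Under Assumption 1, $r_j\le d_j(I)\le n$ for $j\in I\in\mathcal I$. Moreover, the following are equivalent: a) the plant has a vector relative degree; b) $\operatorname{rank}V=m$; c) some $I\in\mathcal I$ has $d_j(I)=r_j$ for all $j\in I$.*

**Proof.** Write $G_I=\operatorname{diag}(s^{-r_j})U$, where $U$ is proper and $U(\infty)=V_I$. No column of $U^{-1}$ is strictly proper, because $UU^{-1}$ is the identity. Hence $d_j(I)\ge r_j$. Equality holds for all $j\in I$ exactly when $U^{-1}$ is proper, that is, when $V_I$ is nonsingular. This proves b) $\Leftrightarrow$ c). The cofactors of $G_I$ are proper and $\deg\det G_I\ge-n$, so $d_j(I)\le n$.

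Selecting $m$ independent rows of $V$ proves b) $\Rightarrow$ a). By (5), the leading coefficient of any constant combination of rows of $G$ lies in the row space of $V$. This proves a) $\Rightarrow$ b). $\square$

The next lemma replaces sampling by continuous measurement with a different noise level on each output. For $\nu\in(0,\infty)^p$, let $\mathcal K_c(\nu)$ be the set of values $\xi(0)$ of admissible trajectories with $\|y_j\|\le\nu_j$ for all $j$.

**Lemma 2.** *Let Assumption 1 hold, let $h$ and $\delta$ be small, and put*

$$
\nu_j=\delta+h^{r_j+q}. \tag{6}
$$

*Every trajectory counted in $\mathcal K(h,\delta)$ satisfies $\|\xi\|\lesssim1$ and $\|y_j\|\lesssim\nu_j$. Moreover, for a constant $c\ge1$ independent of $h$ and $\delta$,*

$$
c^{-1}\mathcal K_c(\nu)\subset\mathcal K(h,\delta)\subset c\,\mathcal K_c(\nu).
$$

**Proof.** Take a trajectory counted in $\mathcal K$ and a time $t\le0$. For $kh\in[t-1,t)$ we have $y(kh)=Ce^{A(kh-t)}\xi(t)+O(1)$. Hence

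$$
h\sum_{kh\in[t-1,t)}|Ce^{A(kh-t)}\xi(t)|^2\lesssim1 .
$$

As $h\to0$, the matrix of this quadratic form tends, uniformly in $t$, to a positive definite observability Gramian. Thus $\|\xi\|\lesssim1$.

The derivative $y_j^{(r_j+q)}$ equals $v_jw$ plus a linear function of $\xi$, so it is bounded by a constant. Interpolating $y_j$ at the last $r_j+q$ sampling instants before $t$ gives $|y_j(t)|\lesssim\delta+h^{r_j+q}$. This also proves the second inclusion.

For the first inclusion we construct local corrections. Given $\psi\in C_c^\infty((-\tfrac12,\tfrac12);\mathbb R^m)$, set

$$
g(t)=h^N\psi(t/h),\qquad \xi=\operatorname{adj}(\partial I-A)Eg,\qquad w=\chi(\partial)g. \tag{7}
$$

This solves (3) with $u=0$, is supported in $(-h/2,h/2)$, and has $|w|\lesssim\|\psi\|_{C^N}$. Row $j$ of $\chi H$ is a polynomial of degree $N-r_j-q$ with leading coefficient $v_j$. Therefore

$$
h^{-r_j-q}y_j(0)=v_j\psi^{(N-r_j-q)}(0)+O(h)\|\psi\|_{C^N}.
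$$

By (5), the leading terms define a linear map of $\psi$ onto $\mathbb R^p$. Fix a $p$-dimensional space of functions $\psi$ on which this map is bijective. For small $h$, the perturbed map has a uniformly bounded inverse on that space. Consequently, any values with $|y_j(0)|\le h^{r_j+q}$ are produced by a solution (7) with $|w|\lesssim1$.

Now take a trajectory counted in $\mathcal K_c(\nu)$. Around each $kh$, $k\le-1$, subtract a translate of (7) that reduces every $|y_j(kh)|$ to at most $\delta$. The supports are disjoint and do not contain $0$. The new trajectory has the same $\xi(0)$, and it satisfies $\|w\|\lesssim1$ and $|y(kh)|\le\sqrt p\,\delta$. Division by a constant completes the proof. $\square$

## 3. Sampled-Data Extended State Observer Design

Let $\Phi=e^{Ah}$ and $\Gamma=\int_0^he^{At}B\,dt$, and consider

$$
\hat\xi_{k+1}=\Phi\hat\xi_k+\Gamma u(kh)+L(y_k-C\hat\xi_k). \tag{8}
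$$

For $q=1$ this is the MB-ESO of [6] applied to the zero-order-hold model of (1); see also [16]. For $q>1$ it is the corresponding higher-order ESO.

The next theorem shows that this structure loses little against arbitrary estimators. Its proof combines three known tools: the required supply of a dissipative system [17], the observer form of $H_\infty$ filters [18], and the comparison of peak and energy gains by Boyd and Doyle [19].

**Theorem 1.** *Let Assumption 1 hold, and let $h$ and $\delta$ be small. There is a gain $L=L(h,\delta)$ such that $\Phi-LC$ is Schur stable and the following holds for all initial states and all signals satisfying (2). The distance from $\xi(kh)-\hat\xi_k$ to $3N^{5/2}\mathcal K(h,\delta)$ tends to zero. In particular,*

$$
\limsup_{k\to\infty}|f_i(kh)-\hat f_{i,k}|\le3N^{5/2}e_i(h,\delta),\qquad i=1,\dots,m.
$$

**Proof.** Let $\mathcal R=\{\int_0^he^{A(h-t)}Ew(t)\,dt:|w|\le1\}$. By controllability, $\mathcal R$ is a symmetric convex body. The set $\mathcal K$ is symmetric and convex, contains $\mathcal R$, and is bounded by Lemma 2. John's theorem [20] places every symmetric convex body in $\mathbb R^N$ between a centered ellipsoid and $\sqrt N$ times that ellipsoid. Hence there are nonsingular $S$ and $Z$ with

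$$
S\mathbb B\subset\mathcal R\subset\sqrt N\,S\mathbb B,\qquad \mathcal K\subset Z^{-1}\mathbb B\subset\sqrt N\,\overline{\mathcal K}. \tag{9}
$$

*Step 1: an energy inequality.* A *path* is a solution of

$$
\xi_{k+1}=\Phi\xi_k+Sa_k,\qquad C\xi_k+\delta b_k=0,\qquad k\le-1,
$$

that vanishes for all sufficiently negative $k$. Write $z_k=(a_k,b_k)$. If $\sup_k|z_k|\le1$, then $\xi_0\in\mathcal K$. Hence $|Z\xi_0|\le\sup_k|z_k|$ on all paths.

By the Hahn–Banach theorem in the space of null sequences, each of the $N$ entries of $Z\xi_0$ has a representation $\sum_{k\ge1}g_kz_{-k}$ with $\sum_k|g_k|\le1$. By time invariance, the same convolution represents that entry at all earlier times. Young's inequality gives

$$
\sum_{k\le0}|Z\xi_k|^2\le N\sum_{k<0}|z_k|^2. \tag{10}
$$

*Step 2: the gain.* Every state is the endpoint of a path, since $S$ is nonsingular. Define

$$
W(\xi)=\inf_{\text{paths with }\xi_0=\xi}\ \sum_{k<0}\big(N|z_k|^2-|Z\xi_k|^2\big).
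$$

By (10), $W(\xi)\ge|Z\xi|^2$. The function $W$ is the infimum of a nonnegative quadratic form over the fibers of a linear map, so it is a positive definite quadratic form. Put

$$
Q(\xi,a,b)=W(\xi)-|Z\xi|^2+N|a|^2+N|b|^2\ \ge0 .
$$

Appending one step to a path shows that $W(\Phi\xi+Sa)\le Q(\xi,a,b)$ on the subspace $\mathcal S=\{(\xi,a,b):C\xi+\delta b=0\}$.

Since $Q$ is positive semidefinite, $\mathcal S$ has a complement that is $Q$-orthogonal to it. The associated projection $\Pi$ onto $\mathcal S$ does not increase $Q$. Let $U(\xi,a,b)=\Phi\xi+Sa$. The map $U-U\Pi$ vanishes on $\mathcal S$, so it equals $L(C\xi+\delta b)$ for some matrix $L$. From $W\circ U\Pi\le Q\circ\Pi\le Q$ we obtain, for all $\xi,a,b$,

$$
W\big((\Phi-LC)\xi+Sa-\delta Lb\big)\le W(\xi)-|Z\xi|^2+N|a|^2+N|b|^2. \tag{11}
$$

*Step 3: the peak error.* By (9), the error $\varepsilon_k=\xi(kh)-\hat\xi_k$ obeys

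$$
\varepsilon_{k+1}=(\Phi-LC)\varepsilon_k+Sa_k-\delta Lb_k,\qquad |a_k|\le\sqrt N,\quad |b_k|\le1 .
$$

By (11), $\Phi-LC$ is Schur stable and the $\ell^2$ gain from $(a,b)$ to $Z\varepsilon$ is at most $\sqrt N$. Let $M_1,M_2,\dots$ be the impulse response of this system. The Hankel operators $[M_{k+l-1}]_{k,l\ge1}$ and $[M_{k+l}]_{k,l\ge1}$ have rank at most $N$ and norm at most $\sqrt N$. Each therefore has nuclear norm at most $N^{3/2}$.

The nuclear norm dominates the sum of the norms of the diagonal blocks, so $\sum_k|M_k|\le2N^{3/2}$. Hence

$$
\limsup_{k\to\infty}|Z\varepsilon_k|\le2N^{3/2}\sqrt{N+1}\le3N^2 .
$$

The conclusion follows from (9). $\square$

**Remark 1.** The model in (8) generally has sampling zeros, which can be unstable [21]. Such zeros are identified in [6] as a source of reconstruction error. Theorem 1 shows that, with a suitable gain, no other discretization and no nonlinear estimator improves on this model by more than the factor $3N^{5/2}$. The held input does not enter its error dynamics.

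## 4. Analysis of the Reconstruction Accuracy

We first determine the size of $\mathcal K$ for minimum-phase plants. Anti-aliasing filters and unstable zeros are treated afterwards.

### 4.1. Optimal Order in the Sampling Period and the Noise

For $\nu\in(0,1]^p$, define

$$
\tau(\nu)=\min_{I\in\mathcal I}\ \max_{j\in I}\ \nu_j^{1/(d_j(I)+q)} .
$$

Individual components require the smaller minors of $H$ as well. For row and column sets $I,J$ of equal size with $\det H_{IJ}\not\equiv0$, put

$$
\lambda_{IJ}(\omega)=\frac{\omega^{\deg\det H_{IJ}}}{\prod_{j\in I}\nu_j},\qquad \lambda_{\emptyset\emptyset}=1 .
$$

Let $\Lambda$ be the maximum of all $\lambda_{IJ}$, and let $\Lambda_i$ be the maximum of those with $i\notin J$. Finally, set

$$
\mu_i(\omega)=\omega^{-q}\,\frac{\Lambda_i(\omega)}{\Lambda(\omega)},\qquad \bar\mu_i(\nu)=\sup_{\omega\ge1}\mu_i(\omega).
$$

**Lemma 3.** *Let $G$ have normal rank $m$; minimality is not required. There is a constant $\omega_0\ge1$ such that the following statements hold uniformly for all sufficiently small positive $\nu_1,\dots,\nu_p$.*

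*(i) $\bar\mu_i\asymp\sup_{\omega\ge\omega_0}\mu_i(\omega)$, and $\max_i\bar\mu_i\asymp\max_i\mu_i(1/\tau)\asymp\tau^q$.*

*(ii) For each $i$ and $\omega\ge\omega_0$, some bounded admissible trajectory satisfies $\|y_j\|\le\nu_j$ for all $j$, $f_i(0)\gtrsim\mu_i(\omega)$, and $|x(0)|\lesssim\omega^{-q-1}$.*

*(iii) If the plant is minimum phase, every bounded admissible trajectory with $\|y_j\|\le\nu_j$ for all $j$ satisfies $\|f_i\|\lesssim\bar\mu_i+\max_j\nu_j$.*

**Proof.** (i) Choose $\omega_0>2|A|+1$ so large that, for $\omega\ge\omega_0$, every nonzero minor of $H(\mathrm i\omega)$ and every column of each $H_I(\mathrm i\omega)^{-1}$ has size comparable to $\omega$ raised to its degree. Each $\lambda_{IJ}$ varies by a bounded factor on $[1,\omega_0]$, which gives the first assertion.

For $\omega\ge\omega_0$ let $X=\operatorname{diag}(\nu_j)^{-1}H(\mathrm i\omega)$. By the Cauchy–Binet formula, $\det(I_m+X^*X)\asymp\Lambda^2$, and the $i$-th principal cofactor is comparable to $\Lambda_i^2$. Hence

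$$
\max\{|a_i|:a\in\mathbb C^m,\ |a|^2+|Xa|^2\le1\}=\big[(I_m+X^*X)^{-1}\big]_{ii}^{1/2}\asymp\frac{\Lambda_i}{\Lambda}. \tag{12}
$$

In particular, $\max_i\Lambda_i/\Lambda\asymp\min\{1,1/\sigma_{\min}(X)\}$.

Take $m$ rows of $X$ whose determinant has maximal modulus. By Cramer's rule, every row of $X$ is a combination of these with coefficients of modulus at most one. Thus $\sigma_{\min}(X)\asymp\max_{I\in\mathcal I}\sigma_{\min}(X_I)$. Also $|X_I^{-1}|\asymp\max_{j\in I}\nu_j\omega^{d_j(I)+q}$. Therefore

$$
\max_i\mu_i(\omega)\asymp\min\Big\{\omega^{-q},\ \min_{I\in\mathcal I}\max_{j\in I}\nu_j\omega^{d_j(I)}\Big\}.
$$

The first expression in braces decreases and the second increases. They meet at $\omega=1/\tau$, which exceeds $\omega_0$ for small $\nu$. This proves (i).

(ii) Let $a$ attain (12), with its phase chosen so that $a_i/(\mathrm i\omega)^q>0$. The trajectory $\xi(t)=\operatorname{Re}[(\mathrm i\omega I-A)^{-1}Ea\,e^{\mathrm i\omega t}]$ has the required properties.

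(iii) We split $f_i$ into a bounded number of frequency bands and use a different minor in each band. Fix $\varphi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,mN+q$. Put $\varphi_a(t)=a\varphi(at)$. For $1\le a\le b$ let $\beta=\varphi_b-\varphi_a$, and let negative powers of $\partial$ denote integration from $0$. Then

$$
\partial^l\beta\in C_c^\infty(0,\infty),\qquad \|\partial^l\beta\|_1\lesssim a^l+b^l,\qquad |l|\le mN+q. \tag{13}
$$

For $l\ge0$ this follows by scaling. For $l<0$, write $\beta=(\Delta-\varphi_a)-(\Delta-\varphi_b)$, where $\Delta$ is the unit mass at $0$. The moment conditions make $\partial^l(\Delta-\varphi)$ a bounded function supported in $[0,1]$, and scaling applies again.

*One band.* Suppose that $\Lambda=\lambda_{IJ}$ throughout $[a,b]$. We claim that

$$
\|\beta*f_i\|\lesssim\bar\mu_i+a^{-1}\|f_i\|. \tag{14}
$$

If $i\notin J$, then $\mu_i(a)=a^{-q}$, and (14) follows from (13) and $\beta*f_i=(\partial^{-q}\beta)*w_i$.

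Let $i\in J$. Every trajectory satisfies $\chi(\partial)y=(\chi H)(\partial)w$ in the sense of distributions. Applying the adjugate of $(\chi H)_{IJ}$ to the rows in $I$ gives

$$
P(\partial)\partial^qf_i=\sum_{j\in I}P_j(\partial)y_j+\sum_{l\notin J}Q_l(\partial)w_l, \tag{15}
$$

where

$$
P=\chi^{|I|}\det H_{IJ},\qquad P_j=\pm\chi^{|I|}\det H_{I\setminus j,\,J\setminus i},\qquad Q_l=\pm\chi^{|I|}\det H_{I,\,(J\setminus i)\cup l}.
$$

Let $\kappa=\deg P+q$ and convolve (15) with $\partial^{-\kappa}\beta$. By (13), the left side becomes a fixed nonzero multiple of $\beta*f_i$, plus terms of norm $\lesssim a^{-1}\|f_i\|$.

For the nonzero polynomials on the right and for $\omega\in\{a,b\}$,

$$
\nu_j\,\omega^{\deg P_j-\kappa}=\omega^{-q}\frac{\lambda_{I\setminus j,\,J\setminus i}}{\lambda_{IJ}}\le\mu_i(\omega),\qquad
\omega^{\deg Q_l-\kappa}=\omega^{-q}\frac{\lambda_{I,\,(J\setminus i)\cup l}}{\lambda_{IJ}}\le\mu_i(\omega).
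$$

Lower-order terms obey the same bounds because $\omega\ge1$. By (13), the right side has norm $\lesssim\bar\mu_i$. This proves (14).

*Summing the bands.* Each $\log\lambda_{IJ}$ is affine in $\log\omega$. Any interval $[\omega_1,\omega_2]\subset[1,\infty)$ therefore splits into at most $2^{p+m}$ bands to which (14) applies. Summing and letting $\omega_2\to\infty$ gives

$$
\|f_i\|\le\|\varphi_{\omega_1}*f_i\|+c_1\big(\bar\mu_i+\omega_1^{-1}\|f_i\|\big),
$$

where $c_1\ge1$ is independent of $\nu$ and $\omega_1$. Fix $\omega_1=2c_1$. Since $\|f_i\|$ is finite, the last term can be absorbed on the left.

*Low frequencies.* The plant is minimum phase, so the Smith form of $R$ provides a polynomial matrix $Y$ and a Hurwitz (possibly constant) polynomial $\chi_0$ with $YR=\chi_0I_{n+m}$. Since $R(\partial)(x,f)=(0,y)$, we have $\chi_0(\partial)f=Y_0(\partial)y$ for a block $Y_0$ of $Y$. Thus

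$$
\chi_0(\partial)(\varphi_{\omega_1}*f)=(Y_0(\partial)\varphi_{\omega_1})*y .
$$

The only solution of this equation that is bounded on $(-\infty,0]$ is obtained by applying the stable causal filter $1/\chi_0$ to its right side. Hence $\|\varphi_{\omega_1}*f\|\lesssim\|y\|\lesssim\max_j\nu_j$. $\square$

**Theorem 2.** *Let Assumption 1 hold and let the plant be minimum phase. For small $h$ and $\delta$,*

$$
e(h,\delta)\asymp\Big[\min_{I\in\mathcal I}\ \max_{j\in I}\ \big(\delta+h^{r_j+q}\big)^{1/(d_j(I)+q)}\Big]^q . \tag{16}
$$

*For each component, $e_i(h,\delta)\asymp\bar\mu_i(\nu)$, with $\nu$ given by (6). The observer of Theorem 1 attains all these orders simultaneously.*

**Proof.** By (4), $\lambda_{IJ}(\omega)\le\prod_{j\in I}(\omega^{-r_j-q}/\nu_j)$ for $\omega\ge1$. Hence $\Lambda=\Lambda_i=1$ at $\omega=1/h$, and also at $\omega=\delta^{-1/(q+1)}$ if $\delta>0$. It follows that

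$$
\max_j\nu_j\le\delta^{q/(q+1)}+h^q\le2\bar\mu_i(\nu). \tag{17}
$$

Lemma 2, Lemma 3(iii) and (17) give $e_i\lesssim\bar\mu_i$. Lemma 2 and Lemma 3(i)–(ii) give $e_i\gtrsim\bar\mu_i$. Formula (16) now follows from Lemma 3(i), and the last assertion follows from Theorem 1. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 2, $e(h,0)\asymp h^{q\gamma}$, where*

$$
\gamma=\max_{I\in\mathcal I}\ \min_{j\in I}\ \frac{r_j+q}{d_j(I)+q}.
$$

*If the plant has a vector relative degree, then $\gamma=1$. Otherwise $\gamma\le1-1/(n+q)$.*

**Proof.** Put $\delta=0$ in (16) and apply Lemma 1. $\square$

**Remark 2.** The condition used in [6] has two parts: a vector relative degree and the absence of invariant zeros. For a continuous-time plant they play different roles. Stable zeros do not appear in (16). The vector relative degree decides whether the accuracy of a scalar differentiator, $h^q$, can be reached.

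### 4.2. Effect of Anti-Aliasing Filters

The loss in Corollary 1 comes from aliasing, so it is natural to filter before sampling. Let every sensor pass through the same causal linear time-invariant filter. Its impulse response $F$ may be any real measure on $[0,\infty)$ of total variation at most one. The filter may have infinite order and may depend on the plant, $h$ and $\delta$.

The data are now $(F*y)(kh)+\eta_k$. Let $e_F(h,\delta)$ be the supremum of $\max_i|f_i(0)|$ over bounded admissible trajectories with $|(F*y)(kh)|\le\delta$ for $k\le-1$. Boundedness ensures that the convolution exists; no particular bound is imposed. As in Section 2, $e_F$ is the minimax error. Put

$$
e^*(h,\delta)=\inf_Fe_F(h,\delta),\qquad d_*=\min_{I\in\mathcal I}\max_{j\in I}d_j(I).
$$

The lower bound below uses a Poisson integral, a standard tool in the study of design limitations, including those of sampled-data systems [22].

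**Theorem 3.** *Let Assumption 1 hold, let the plant be minimum phase, and let $h$ and $\delta$ be small.*

*(i) If the plant has a vector relative degree, then $e^*(h,0)\asymp h^q$, and no filter is needed to attain this order.*

*(ii) Otherwise,*

$$
e^*(h,\delta)\asymp\Big(h\log\frac1h+\delta^{1/(d_*+q)}\Big)^q .
$$

*This order is attained with a cascade of $O(\log(1/h))$ moving averages of length $h$.*

**Proof.** (i) The upper bound is Corollary 1. A trajectory at rest until time $-h$ gives zero data for every $F$ and can have $f_1(0)=h^q/q!$. This gives the lower bound.

(ii) *Lower bound from noise.* For $\delta>0$, apply Lemma 3(i)–(ii) with all $\nu_j=\delta/\sqrt p$. Since $\|F*y\|\le\|y\|$, this gives $e_F\gtrsim\delta^{q/(d_*+q)}$ for every $F$.

*Lower bound from sampling.* Since $e_F(h,\delta)\ge e_F(h,0)$, it suffices to consider $\delta=0$ and a filter with $e_F(h,0)<\infty$. Define

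$$
\vartheta=\max\big\{h,\ (2\sqrt m\,e_F(h,0))^{1/q}\big\}.
$$

By Lemma 1, there is a real unit vector $a$ with $Va=0$.

Consider the real trajectories that are finite sums of exponentials $e^{st}$, with $\operatorname{Re}s>0$ and $s$ outside the spectrum of $A$. Each is determined by its input $w$, which is continuous and vanishes at $-\infty$. On the subspace of those with zero filtered samples,

$$
|a^\top f(0)|\le\tfrac12\vartheta^q\|w\| .
$$

By the Hahn–Banach and Riesz theorems, there is a row-valued measure $\rho$ on $[0,\infty)$, of total variation at most $\vartheta^q/2$, such that $a^\top f(0)=\int\rho(dt)\,w(-t)$ on this subspace. Denote Laplace transforms by hats and set

$$
T(s)=a^\top-s^q\hat\rho(s),\qquad g(s)=\frac{T(s)a}{2(1+\vartheta s)^q}.
$$

The function $g$ is analytic in the right half-plane and continuous on its closure. There,

$$
|T(s)|\le2|1+\vartheta s|^q,\qquad |g(s)|\le1,\qquad |g(1/\vartheta)|\ge2^{-q-2}. \tag{18}
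$$

We show that $g$ is small at some alias of every frequency. Let $hs\in(0,1]+\mathrm i[0,2\pi]$ and put $s_l=s+2\pi\mathrm il/h$ for $l=1,\dots,n$. For small $h$ these points are not eigenvalues of $A$. The exponential trajectory with $f(t)=\sum_l\alpha_le^{s_lt}$ has filtered samples

$$
e^{skh}\sum_l\hat F(s_l)G(s_l)\alpha_l .
$$

Whenever this sum vanishes, the identity defining $\rho$, applied to real and imaginary parts, gives $\sum_lT(s_l)\alpha_l=0$. Hence there is a complex row $K$, depending on $s$, with

$$
T(s_l)=\hat F(s_l)\,KG(s_l),\qquad l=1,\dots,n. \tag{19}
$$

Put $K'_j=h^{r_j}K_j$. By (4),

$$
KG(s_l)=\sum_{r=1}^n(hs_l)^{-r}X_r+O(h|K'|),\qquad X_r=\sum_{j:\,r_j=r}K'_jv_j .
$$

By (5), $\max_r|X_r|\gtrsim|K'|$. The Vandermonde matrix $[(hs_l)^{-r}]$ has a uniformly bounded inverse, because it is nonsingular for all $hs$ in the closed rectangle. Thus, for small $h$, some $l$ satisfies $|KG(s_l)|\gtrsim|K'|$.

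On the other hand, $X_ra=0$ for every $r$, so $|KG(s_l)a|\lesssim h|K'|$. For this $l$, (19) gives $|T(s_l)a|\lesssim h|T(s_l)|$. By (18),

$$
\min_{1\le l\le n}|g(s+2\pi\mathrm il/h)|\le c_2h,
$$

where $c_2$ is independent of $F$. By continuity, this inequality also holds when $\operatorname{Re}s=0$. Consequently, the set

$$
\Omega=\{\omega\in[0,2\pi(n+1)/h]:\ |g(\mathrm i\omega)|\le c_2h\}
$$

has measure at least $2\pi/h$.

For a bounded analytic function, $\log|g|$ is at most the Poisson integral of its boundary values. Since $\vartheta\ge h$, the Poisson kernel at $1/\vartheta$ is $\gtrsim h^2/\vartheta$ on $\Omega$. Using (18), and taking $h$ so small that $c_2h<1$, we obtain

$$
(q+2)\log2\ \ge\ \frac1\pi\int_\Omega\frac{\vartheta^{-1}}{\vartheta^{-2}+\omega^2}\log\frac1{|g(\mathrm i\omega)|}\,d\omega\ \gtrsim\ \frac h\vartheta\log\frac1{c_2h}.
$$

Hence $\vartheta\gtrsim h\log(1/h)$. For small $h$ this forces $\vartheta>h$, and so $e_F(h,0)\gtrsim(h\log(1/h))^q$.

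*Upper bound.* Let

$$
M=\Big\lceil\frac{(d_*+q)\log(1/h)}{\log(\pi/2)}\Big\rceil\ge2 .
$$

Let $F$ have density $b$, the convolution of $M+2$ copies of $h^{-1}\mathbf 1_{[0,h]}$. This B-spline is nonnegative, belongs to $C^M(\mathbb R)$, and vanishes on $(-\infty,0]$. It satisfies

$$
h\sum_kb(t-kh)=1,\qquad \|b^{(l)}\|_1\le(2/h)^l\quad(0\le l\le M).
$$

Take a trajectory counted in $e_F$. Then $\tilde\xi=b*\xi$ is admissible, with input $\tilde w=b*w$, and its output $\tilde y$ has samples bounded by $\delta$. By Lemma 2, $\|\tilde\xi\|\le c_3$ for a constant $c_3\ge1$. Moreover, $\|\tilde w^{(l)}\|\le(2/h)^l$. If $2/h\ge|A|+|E|$, induction using (3) gives $\|\tilde\xi^{(l)}\|\le c_3(2/h)^l$ for $l\le M$.

Fix $t\le0$ and let $z(\sigma)=b(t-\sigma)\tilde y(\sigma)$, extended by zero for $\sigma>t$. Leibniz' rule gives $\|z^{(M)}\|_1\lesssim(4/h)^M$, with a constant independent of $M$. Poisson summation then yields

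$$
\Big|h\sum_kz(kh)-\int z\Big|\le\sum_{l\ne0}\Big(\frac h{2\pi|l|}\Big)^M\|z^{(M)}\|_1\lesssim\Big(\frac2\pi\Big)^M\le h^{d_*+q}.
$$

Only instants $kh<t$ contribute to $h\sum_kz(kh)$, so its norm is at most $\delta$.

Let $\mathcal B$ denote convolution with $b*b$. We have shown that the bounded admissible trajectory $\mathcal B\xi$ satisfies $\|\mathcal By\|\lesssim\delta+h^{d_*+q}$. Lemma 3, with equal $\nu_j$, gives

$$
\|\mathcal Bf\|\lesssim\big(h+\delta^{1/(d_*+q)}\big)^q .
$$

The probability density $b*b$ has mean $(M+2)h$. Hence $\|(1-\mathcal B)v\|\le(M+2)h\|\dot v\|$ for every Lipschitz signal $v$. The identity

$$
f=(1-\mathcal B)^qf+\sum_{l=0}^{q-1}(1-\mathcal B)^l\mathcal Bf
$$

now gives $\|f\|\le((M+2)h)^q+2^q\|\mathcal Bf\|$, as required. $\square$

**Remark 3.** For $q=1$, Theorem 3 has a simple interpretation. With a vector relative degree, the noise-free error is comparable to that of a delay of boundedly many samples. Without one, it is comparable at best to a delay of $\log(1/h)$ samples. The upper bound in (ii) refers to the minimax estimator for the filtered data. It is not claimed for an observer of order $N$.

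### 4.3. Geometry of the Error with Unstable Zeros

Let $\mathcal V^*$ be the weakly unobservable subspace of (1), and choose $K_0$ such that $A_0+E_0K_0$ leaves it invariant. We use two standard facts about left-invertible plants [23]. First, $E_0f\in\mathcal V^*$ implies $f=0$. Second, the eigenvalues of $A_0+E_0K_0$ on $\mathcal V^*$ are the invariant zeros.

Let $\mathcal V_+\subset\mathcal V^*$ be the spectral subspace for the zeros with $\operatorname{Re}s\ge0$, and put

$$
\mathcal Z_+=\{(x,K_0x):x\in\mathcal V_+\}\subset\mathbb R^{n+m}.
$$

**Theorem 4.** *Let Assumption 1 hold, and let $\nu$ be given by (6). For small $h$ and $\delta$,*

$$
\sup_{\xi\in\mathcal K(h,\delta)}\operatorname{dist}\big((x,f),\mathcal Z_+\big)\asymp\tau(\nu)^q .
$$

*The state and disturbance error of the observer in Theorem 1 is asymptotically within a constant times $\tau(\nu)^q$ of $\mathcal Z_+$. Moreover, $e(h,\delta)\to0$ as $h,\delta\to0$ if and only if the plant is minimum phase.*

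**Proof.** Set $\bar x=x\bmod\mathcal V_+$ and $\bar f=f-K_0x$. The distance in the theorem is comparable to $|\bar x|+|\bar f|$. These variables satisfy a quotient system $(\bar A,\bar E,\bar C)$ with output $y$, where $\bar A$ is induced by $A_0+E_0K_0$.

The quotient is minimum phase. Indeed, suppose that $(sI-\bar A)\bar x=\bar E\bar f$ and $\bar C\bar x=0$, with $\operatorname{Re}s\ge0$. Maximality of $\mathcal V^*$ puts any representative $x$ in its complexification. The same then holds for $E_0\bar f$, so $\bar f=0$. Since $\bar A$ is Hurwitz on $\mathcal V^*/\mathcal V_+$, also $\bar x=0$.

The transfer matrix of the quotient is

$$
G(s)\big(I_m-K_0(sI-A_0)^{-1}E_0\big)^{-1}.
$$

The second factor tends to $I_m$ at infinity, so the quotient has the same $\mathcal I$, $d_j(I)$ and $\tau$.

For a trajectory counted in $\mathcal K$, Lemma 2 gives $\|\xi\|\lesssim1$ and $\|y_j\|\lesssim\nu_j$. Since $x^{(q)}$ is a linear function of $\xi$, we have $\|\bar f^{(q)}\|\lesssim1$. Inequality (17) does not require minimum phase, so $\max_j\nu_j\lesssim\tau^q$. Lemma 3, applied to the quotient after division by a constant, gives $\|\bar f\|\lesssim\tau^q$.

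The quotient is detectable. Choose $\bar L$ with $\bar A-\bar L\bar C$ Hurwitz. Then $\bar x$ is a bounded solution of

$$
\dot{\bar x}=(\bar A-\bar L\bar C)\bar x+\bar Ly+\bar E\bar f ,
$$

so $\|\bar x\|\lesssim\|y\|+\|\bar f\|\lesssim\tau^q$. This proves the upper bound.

For the lower bound, Lemma 3(i)–(ii) at $\omega=1/\tau$ gives a point of $\mathcal K_c(\nu)$ with $|f|\gtrsim\tau^q$ and $|x|\lesssim\tau^{q+1}$. At this point $|\bar f|\gtrsim\tau^q$, and Lemma 2 transfers the bound to $\mathcal K$. The assertion about the observer follows from Theorem 1.

If the plant is minimum phase, $e\to0$ by Theorem 2. Otherwise $R(s_0)(x_0,f_0)=0$ for some $\operatorname{Re}s_0\ge0$ and $(x_0,f_0)\ne0$. Observability gives $f_0\ne0$. For a suitable small complex $\alpha$, the signal $\operatorname{Re}[\alpha(x_0,f_0)e^{s_0t}]$ defines an admissible trajectory with $y\equiv0$ and $f(0)\ne0$. Hence $e$ is bounded away from zero. $\square$

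**Remark 4.** A tube around the weakly unobservable subspace is proposed in [6, Section 6.2] as a picture of the error of augmented observers. Theorem 4 proves a version of this picture for sampled continuous-time plants. With a suitable gain, only the unstable part of the subspace remains, and the thickness of the tube has the optimal order.

## 5. Examples and Discussion

The examples are analytic, and $q=1$ throughout.

### 5.1. Every Rational Exponent Occurs

For integers $2\le a<b$, consider

$$
z_1^{(a)}=f_1,\qquad z_2^{(b-1)}=f_2,\qquad y_1=z_1,\qquad y_2=\dot z_1+z_2 .
$$

This plant is minimal and has no invariant zeros. Its inverse is

$$
f_1=s^ay_1,\qquad f_2=-s^by_1+s^{b-1}y_2 .
$$

Thus $(r_1,r_2)=(a,a-1)$ and $(d_1,d_2)=(b,b-1)$. Corollary 1 gives $e(h,0)\asymp h^{a/b}$. Every rational number in $(0,1)$ can be written as such a ratio $a/b$.

For $(a,b)=(2,4)$ the obstruction can be checked directly. Take

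$$
z_2(t)=c\,h^2\sin(t/\sqrt h),\qquad z_1(t)=-\frac h{2\pi}\sin(2\pi t/h)\,z_2(t).
$$

Both outputs vanish at every sampling instant. For a sufficiently small fixed $c$ and all $h\le1$, we have $|\dot f|\le1$. Nevertheless $|f_2(0)|=c\sqrt h$. A fast disturbance of size $h$ in the first channel hides a slower disturbance of size $\sqrt h$ in the second.

### 5.2. A Three-Mass System

Three unit masses with positions $z_1,z_2,z_3$ are joined in a line by unit springs. The first link also has a damper with coefficient $\kappa\ge0$. Unknown forces $f_1$ and $f_2$ act on the first and third masses. The sensors measure the position $y_1=z_1$ and the link force $y_2=(1+\kappa\partial)(z_1-z_2)$. The equations of motion give

$$
f_1=s^2y_1+y_2,\qquad f_2=(s^4+2s^2)\Big(y_1-\frac{y_2}{1+\kappa s}\Big)-(s^2+1)y_2 .
$$

The plant is minimal. Its only invariant zero is $-1/\kappa$, which is present when $\kappa>0$.

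For $\kappa=0$, the outputs $y_1$ and $y_1-y_2$ have vector relative degree $(2,4)$. For $\kappa>0$, we have $(r_1,r_2)=(2,1)$, $(d_1,d_2)=(4,3)$ and $\operatorname{rank}V=1$. If $z_3$ is measured as well, the pair $(z_1,z_3)$ has vector relative degree $(2,2)$. Theorems 2 and 3 give Table 2.

**Table 2.** Optimal reconstruction error for the three-mass system.

| Configuration | Order of the error |
|---|---|
| No damper | $h+\delta^{1/5}$ |
| Any fixed $\kappa>0$ | $h^{1/2}+\delta^{1/5}$ |
| $\kappa>0$, best common anti-aliasing filter | $h\log(1/h)+\delta^{1/5}$ |
| $\kappa>0$, additional sensor on $z_3$ | $h+\delta^{1/3}$ |

The damper leaves the order in the noise unchanged but halves the exponent of the sampling period. The third sensor improves both exponents, although two sensors already make the plant invertible.

## 6. Conclusion and Future Work

### 6.1. Conclusion

For minimum-phase plants satisfying Assumption 1, the minimax error of disturbance reconstruction from uniform noisy samples has been determined up to constant factors. Relative degrees measure the uncertainty that sampling adds to each output, and essential orders measure how inversion amplifies it. A model-based ESO attains the resulting order. Without noise, the accuracy $h^q$ is available exactly when the plant has a vector relative degree, even if an arbitrary common anti-aliasing filter is allowed.

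### 6.2. Future Work

Three questions are not settled here.

1. The results give orders of magnitude. The sharp constants, including that of the $h\log(1/h)$ law, remain to be found.
2. Theorem 3 assumes uniform sampling and one filter for all sensors. Analog processing across sensors can do better: in Section 5.1, forming $(y_2-sy_1)/(s+1)$ before sampling restores a vector relative degree. The optimal nonuniform sampling schedule under noise is not determined.
3. Theorem 1 controls the asymptotic error. It would be useful to know when an order-optimal gain can also have the monotone transient established in [6] for discrete-time plants.
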